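# A Short Proof of Uplink-Downlink Duality for Multicell Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider a multicell downlink with multi-antenna base-stations and single-antenna users, in which a positively weighted sum of transmit powers is minimized subject to feasible signal-to-interference-and-noise-ratio (SINR) targets. Dahrouj and Yu showed that the Lagrangian dual of this nonconvex problem is equivalent to an uplink problem, whose optimal receivers give the optimal transmit directions. This paper proves their theorem from one identity and one elementary lemma, which is applied once to each link. The proof needs no convex reformulation, strong duality theorem, multiplier rule or Perron–Frobenius theory. The convergence of their fixed-point algorithm follows. So does their per-antenna duality, in a corrected form with one joint trace constraint and a supremum over positive definite noise covariances.

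**Index Terms**—Beamforming, Lagrangian duality, multicell systems, power control, uplink-downlink duality

## I. INTRODUCTION

Downlink beamformers are hard to design one at a time, because each of them interferes with other users. Uplink receivers are easy to design one at a time. Uplink-downlink duality converts the first task into the second.

The main theorem of Dahrouj and Yu [1, Theorem 1] establishes this duality for a multicell network with positive power weights and feasible SINR targets. It makes three assertions:

- The two links need the same total power, suitably weighted.
- The optimal uplink powers are the optimal Lagrange multipliers of the downlink.
- The two links have the same optimal beam directions.

This paper gives a short proof of all three. Define the *deficit* of a user as its noise plus interference, minus its signal power divided by its SINR target. Raising one user's power cannot lower another user's deficit. We can therefore start from zero and raise powers while all deficits stay nonnegative. If the powers so reachable are bounded, then at a maximal point every target is met exactly. The Lagrangian shows that a feasible point of either link supplies such a bound for the other link, and this gives the theorem.

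### A. Related Work

Earlier proofs follow two main routes.

The first route fixes the beamformers [2]–[5]. The two power control problems then have transposed coupling matrices, and are compared through the spectral radius criterion for nonnegative matrices or through linear programming duality [6]; see the review in [7]. This yields the equality of powers and the common directions. A further argument is needed to show that the nonconvex problem over the beamformers has no Lagrangian duality gap.

The second route makes the downlink problem convex, by semidefinite relaxation or by a second-order-cone reformulation [8], [9]. One invokes convex strong duality, transfers it to the original quadratic constraints, and identifies the dual with the uplink [10]. This is the route of [1] and of the short exposition [11], which refers to [10] for the transfer. The treatment of fading channels in [12] combines both routes. Recent work on capacity-region duality [13], a different problem, proceeds through the Karush–Kuhn–Tucker conditions.

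The ingredients used here have precedents. The identity (5) is the rearranged Lagrangian of [10] and [1]. Lemma 1 is an elementary form of the extremal-element principle for Z-functions of Cottle and Veinott [14] and Tamir [15], and is related to the monotone power control of Yates [16]. Step 2 of the proof recovers one half of the fixed-beamformer duality of [2]–[6].

The contribution is the arrangement, which to our knowledge is new. Applied to the smallest eigenvalues of the dual constraint matrices, Lemma 1 produces a point that is both uplink feasible and dual feasible. This replaces the other half of the fixed-beamformer argument and the whole convexity argument. The same lemma then replaces the theory of nonnegative matrices. Apart from basic linear algebra, the only tool is that a continuous function attains its maximum on a compact set.

### B. Organization

Section II states the problems. Section III-A contains the main theorem and its complete proof. The rest of Section III treats per-antenna power and dirty-paper coding, and Section IV treats the algorithm. Section V concludes.

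*Notations:* The transpose and conjugate transpose are $(\cdot)^T$ and $(\cdot)^H$. Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector. The symbols $\succ0$ and $\succeq0$ mean positive definite and positive semidefinite.

## II. PROBLEM FORMULATION

### A. System Model

There are $N$ cells, each with $K$ single-antenna users and a base-station with $N_t$ antennas. Number all the users $k=1,\dots,n$, where $n=NK$. Let $\mathbf h_{kl}\in\mathbb C^{N_t}$ be the channel from the base-station serving user $k$ to user $l$.

User $k$ has a beamformer $\mathbf w_k\in\mathbb C^{N_t}$, a target $\gamma_k>0$, a noise power $\sigma_k^2>0$ and a weight matrix $\mathbf Q_k\succ0$. The setting of [1, Theorem 1] is the case where $\sigma_k^2=\sigma^2$ and $\mathbf Q_k=\alpha_i\mathbf I$ for users in cell $i$, with $\alpha_i>0$.

### B. Downlink and Uplink Problems

The downlink problem, over $\mathbf w=(\mathbf w_1,\dots,\mathbf w_n)$, is

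$$
\begin{aligned}
\text{minimize}\quad & P(\mathbf w)=\sum_k\mathbf w_k^H\mathbf Q_k\mathbf w_k\\
\text{subject to}\quad & \Gamma_k=\frac{|\mathbf h_{kk}^H\mathbf w_k|^2}{\sum_{l\ne k}|\mathbf h_{lk}^H\mathbf w_l|^2+\sigma_k^2}\ge\gamma_k\quad\forall k.
\end{aligned}\tag{1}
$$

The uplink problem, over powers $\boldsymbol\lambda\ge0$, is

$$
\begin{aligned}
\text{minimize}\quad & U(\boldsymbol\lambda)=\sum_k\sigma_k^2\lambda_k\\
\text{subject to}\quad & \Lambda_k=\max_{\mathbf v\ne0}\frac{\lambda_k|\mathbf h_{kk}^H\mathbf v|^2}{\sum_{l\ne k}\lambda_l|\mathbf h_{kl}^H\mathbf v|^2+\mathbf v^H\mathbf Q_k\mathbf v}\ge\gamma_k\quad\forall k.
\end{aligned}\tag{2}
$$

### C. Deficits and the Lagrangian Dual

Define the downlink and uplink deficits

$$
\begin{aligned}
d_k(\mathbf w)&=\sigma_k^2+\sum_{l\ne k}|\mathbf h_{lk}^H\mathbf w_l|^2-\frac{|\mathbf h_{kk}^H\mathbf w_k|^2}{\gamma_k},\\
e_k(\boldsymbol\lambda)&=\min_{\|\mathbf v\|=1}\mathbf v^H\mathbf M_k(\boldsymbol\lambda)\mathbf v,
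\end{aligned}\tag{3}
$$

where

$$
\mathbf M_k(\boldsymbol\lambda)=\mathbf Q_k+\sum_{l\ne k}\lambda_l\mathbf h_{kl}\mathbf h_{kl}^H-\frac{\lambda_k}{\gamma_k}\mathbf h_{kk}\mathbf h_{kk}^H.\tag{4}
$$

Clearing denominators shows that $d_k$ has the sign of $\gamma_k-\Gamma_k$ and $e_k$ has the sign of $\gamma_k-\Lambda_k$. Thus the constraints of (1) are $\mathbf d(\mathbf w)\le0$, and those of (2) are $\mathbf e(\boldsymbol\lambda)\le0$.

Exchanging the order of summation writes the Lagrangian of (1) in two ways:

$$
L(\mathbf w,\boldsymbol\lambda)=P(\mathbf w)+\sum_k\lambda_kd_k(\mathbf w)=U(\boldsymbol\lambda)+\sum_k\mathbf w_k^H\mathbf M_k(\boldsymbol\lambda)\mathbf w_k.\tag{5}
$$

Its infimum over $\mathbf w$ is $U(\boldsymbol\lambda)$ if every $\mathbf M_k(\boldsymbol\lambda)\succeq0$, and $-\infty$ otherwise. The Lagrangian dual of (1) is therefore

$$
\text{maximize}\quad U(\boldsymbol\lambda)\qquad\text{subject to}\quad\boldsymbol\lambda\ge0,\quad\mathbf e(\boldsymbol\lambda)\ge0.\tag{6}
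$$

## III. DUALITY BETWEEN THE DOWNLINK AND THE UPLINK

### A. Weighted Total Power

Let $\mathbf R_k(\boldsymbol\lambda)=\mathbf Q_k+\sum_l\lambda_l\mathbf h_{kl}\mathbf h_{kl}^H\succ0$ be the received uplink covariance matrix.

**Theorem 1:** *Suppose that (1) is feasible.*

*(a) The downlink problem (1), the uplink problem (2) and the Lagrangian dual (6) attain their optima, and the three optimal values are equal.*

*(b) Problems (2) and (6) have the same unique solution $\boldsymbol\lambda^\star$. It is positive and meets every uplink target with equality.*

*(c) At $\boldsymbol\lambda^\star$, the optimal uplink receiver of user $k$ is, up to scale, $\hat{\mathbf w}_k=\mathbf R_k(\boldsymbol\lambda^\star)^{-1}\mathbf h_{kk}$. The solutions of (1) are exactly $\mathbf w_k=c_k\hat{\mathbf w}_k$ with $|c_k|^2=\delta_k$, where $\boldsymbol\delta$ is the unique solution of*

$$
\frac{|\mathbf h_{kk}^H\hat{\mathbf w}_k|^2}{\gamma_k}\,\delta_k-\sum_{l\ne k}|\mathbf h_{lk}^H\hat{\mathbf w}_l|^2\,\delta_l=\sigma_k^2\qquad\forall k.\tag{7}
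$$

The proof uses the following lemma twice.

**Lemma 1:** *Let $\boldsymbol\varphi:[0,\infty)^n\to\mathbb R^n$ be continuous, with $\boldsymbol\varphi(0)\ge0$ and with $\varphi_l$ nondecreasing in $x_k$ whenever $l\ne k$. If $S=\{\mathbf x\ge0:\boldsymbol\varphi(\mathbf x)\ge0\}$ is bounded, then $\boldsymbol\varphi$ has a zero.*

*Proof:* The set $S$ is nonempty and compact, so some $\mathbf x\in S$ maximizes $\sum_kx_k$. If $\varphi_k(\mathbf x)>0$, a small increase of $x_k$ keeps $\varphi_k$ positive and lowers no other $\varphi_l$. This contradicts maximality. ∎

*Proof of Theorem 1:*

*Step 1 (downlink to uplink).* Let $\mathbf w$ be feasible for (1). By (5), for $\boldsymbol\mu\ge0$,

$$
\mathbf e(\boldsymbol\mu)\ge0\quad\Longrightarrow\quad U(\boldsymbol\mu)\le L(\mathbf w,\boldsymbol\mu)\le P(\mathbf w).\tag{8}
$$

So the set of such $\boldsymbol\mu$ is bounded. By (3) and (4), $\mathbf e$ satisfies the other hypotheses of Lemma 1. Hence $\mathbf e(\boldsymbol\lambda^\star)=0$ for some $\boldsymbol\lambda^\star\ge0$. This point is feasible for both (2) and (6).

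*Step 2 (uplink to downlink).* Let $\boldsymbol\lambda$ be feasible for (2). Choose unit vectors $\mathbf v_k$ with $\mathbf v_k^H\mathbf M_k(\boldsymbol\lambda)\mathbf v_k\le0$, and put $\mathbf w_k=\sqrt{p_k}\,\mathbf v_k$ with $\mathbf p\ge0$. By (5),

$$
\mathbf d(\mathbf w)\ge0\quad\Longrightarrow\quad P(\mathbf w)\le L(\mathbf w,\boldsymbol\lambda)\le U(\boldsymbol\lambda).\tag{9}
$$

So the set of such $\mathbf p$ is bounded. By (3), the affine map $\mathbf p\mapsto\mathbf d(\mathbf w)$ satisfies the other hypotheses of Lemma 1, so it has a zero. Hence some $\mathbf w$ is feasible for (1) and has $P(\mathbf w)\le U(\boldsymbol\lambda)$.

*Part (a).* Step 2 applied to $\boldsymbol\lambda^\star$ gives a feasible $\mathbf w^\star$ with $P(\mathbf w^\star)\le U(\boldsymbol\lambda^\star)$. By (8), equality holds, and $\mathbf w^\star$ and $\boldsymbol\lambda^\star$ are optimal for (1) and (6). By Step 2, no feasible point of (2) costs less than $P(\mathbf w^\star)$. So $\boldsymbol\lambda^\star$ is also optimal for (2).

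*Part (b).* We have shown that $U(\boldsymbol\mu)\le U(\boldsymbol\lambda^\star)\le U(\boldsymbol\lambda)$ whenever $\boldsymbol\mu$ is feasible for (6) and $\boldsymbol\lambda$ is feasible for (2). The function $\mathbf e$ does not involve the noise powers, and (1) remains feasible for any noise powers, by scaling $\mathbf w$ up. So these inequalities hold, with the same $\boldsymbol\lambda^\star$, for all positive $\sigma_1^2,\dots,\sigma_n^2$. Letting all but one of these tend to zero gives

$$
\boldsymbol\mu\le\boldsymbol\lambda^\star\le\boldsymbol\lambda,
$$

which proves uniqueness in both problems. Finally, $e_k(\boldsymbol\lambda^\star)=0$ means $\Lambda_k=\gamma_k$, and this forces $\lambda_k^\star>0$.

*Part (c).* The matrix

$$
\mathbf M_k(\boldsymbol\lambda^\star)=\mathbf R_k(\boldsymbol\lambda^\star)-(1+1/\gamma_k)\lambda_k^\star\,\mathbf h_{kk}\mathbf h_{kk}^H\tag{10}
$$

is positive semidefinite and singular. Its nonzero null vectors are exactly the receivers that attain $\Lambda_k=\gamma_k$. By (10), they are the nonzero multiples of $\hat{\mathbf w}_k$.

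A feasible $\mathbf w$ is optimal if and only if both inequalities in (8) are equalities at $\boldsymbol\mu=\boldsymbol\lambda^\star$. The first is an equality if and only if each $\mathbf w_k$ is a multiple of $\hat{\mathbf w}_k$. The second is an equality if and only if $\mathbf d(\mathbf w)=0$, which is (7). In particular, (7) is solvable for every positive right-hand side. Its matrix does not depend on the noise powers, so it is invertible. ∎

*Remark 1:* The infeasible case needs no further work. If (1) is infeasible, then so is (2), by Step 2. Then $\mathbf e$ has no zero, so (6) is unbounded, by Lemma 1.

*Remark 2:* In [1, eq. (13)], the uplink constraint is written as the matrix inequality $\mathbf M_k\preceq0$. This cannot hold when $N_t>1$, since $\mathbf M_k$ is positive definite on the orthogonal complement of $\mathbf h_{kk}$. The scalar condition $e_k\le0$ is the correct replacement, and the theorem is unaffected.

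### B. Maximum Antenna Power

Let $A=NN_t$, and let $\mathbf a(\mathbf w)\in\mathbb R^A$ list the powers of all the antennas. The second problem of [1], with the normalization of [1, eq. (21)], is

$$
\text{minimize}\quad A\tau\qquad\text{subject to}\quad\mathbf d(\mathbf w)\le0,\quad\mathbf a(\mathbf w)\le\tau\mathbf 1.\tag{11}
$$

If feasible, it attains its minimum $A\tau^\star$ by compactness.

Given antenna weights $\mathbf q\ge0$, let $\mathbf Q_k$ be the diagonal matrix of the weights at the base-station of user $k$. Then $P(\mathbf w)=\mathbf q^T\mathbf a(\mathbf w)$, and we write $\mathbf M_k(\boldsymbol\lambda,\mathbf q)$ for (4). The Lagrangian of (11) is (5) plus $\tau(A-\mathbf 1^T\mathbf q)$. With $\Delta=\{\mathbf q\ge0:\mathbf 1^T\mathbf q=A\}$, its dual is

$$
\text{maximize}\quad U(\boldsymbol\lambda)\qquad\text{subject to}\quad\mathbf q\in\Delta,\quad\boldsymbol\lambda\ge0,\quad\mathbf M_k(\boldsymbol\lambda,\mathbf q)\succeq0\ \ \forall k.\tag{12}
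$$

For $\mathbf q>0$, let $V(\mathbf q)$ and $\boldsymbol\lambda(\mathbf q)$ be the optimal value and the solution of the uplink problem (2).

The result below differs from [1, Theorem 2] in two ways. That theorem bounds the sum of the weights by $N_t$ at each base-station separately, and it takes a maximum that allows zero weights. Both points need to be changed.

To see this, take $N=2$, $K=N_t=1$, no cross channels, unit targets and noise powers, $|h_{11}|^2=1$ and $|h_{22}|^2=1/3$. Then $A\tau^\star=6$ and $V(\mathbf q)=q_1+3q_2$. The separate bounds $q_1,q_2\le1$ give only $4$. The joint constraint gives $6$, but only at $\mathbf q=(0,2)$ and $\boldsymbol\lambda=(0,6)$, where the first uplink SINR is $0/0$.

**Theorem 2:** *Suppose that the SINR targets are feasible. Then*

$$
A\tau^\star=\sup_{\mathbf q\in\Delta,\ \mathbf q>0}V(\mathbf q).\tag{13}
$$

*The dual (12) attains this value at a limit $(\mathbf q^\star,\boldsymbol\lambda^\star)$ of pairs $(\mathbf q,\boldsymbol\lambda(\mathbf q))$. Every solution of (11) satisfies $\mathbf M_k(\boldsymbol\lambda^\star,\mathbf q^\star)\mathbf w_k=0$ for all $k$. If $\mathbf q^\star>0$, then $\boldsymbol\lambda^\star=\boldsymbol\lambda(\mathbf q^\star)$ and each $\mathbf w_k$ is an optimal uplink receiver.*

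*Proof:* By Theorem 1, $V(\mathbf q)$ is the minimum of $\mathbf q^T\mathbf a(\mathbf w)$ over feasible $\mathbf w$. Hence $V$ is upper semicontinuous, and $V(\mathbf q)\le A\tau^\star$ for positive $\mathbf q\in\Delta$.

For the reverse inequality we use the perturbation argument of Danskin [17]. Fix $0<\epsilon<1$, and let $\mathbf q$ maximize $V$ on $\Delta_\epsilon=\{\mathbf q\in\Delta:\mathbf q\ge\epsilon\mathbf 1\}$. Let $\mathbf w$ solve (1) for $\mathbf q$. Let $\mathbf q'\in\Delta_\epsilon$ have weight $\epsilon+(1-\epsilon)A$ on an antenna where $\mathbf a(\mathbf w)$ is largest, and weight $\epsilon$ elsewhere. For $0<t<1$, let $\mathbf w^t$ solve (1) for $\mathbf q_t=(1-t)\mathbf q+t\mathbf q'$. Then

$$
V(\mathbf q)\ge\mathbf q_t^T\mathbf a(\mathbf w^t)\ge(1-t)V(\mathbf q)+t\,\mathbf q'^T\mathbf a(\mathbf w^t),
$$

so $\mathbf q'^T\mathbf a(\mathbf w^t)\le V(\mathbf q)$.

The first inequality in this display also shows that $\mathbf w^t$ is bounded, and that each of its limit points as $t\to0$ solves (1) for $\mathbf q$. By Theorem 1(c), such a limit point has antenna powers $\mathbf a(\mathbf w)$. Thus

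$$
V(\mathbf q)\ge\mathbf q'^T\mathbf a(\mathbf w)\ge(1-\epsilon)A\tau^\star,
$$

which proves (13).

As $\epsilon\to0$, the pairs $(\mathbf q,\boldsymbol\lambda(\mathbf q))$ are bounded and feasible for (12). They therefore have a feasible limit point $(\mathbf q^\star,\boldsymbol\lambda^\star)$ with $U(\boldsymbol\lambda^\star)=A\tau^\star$. For any solution $\mathbf w$ of (11) and any feasible pair of (12), the identity (5) gives

$$
A\tau^\star\ge\mathbf q^T\mathbf a(\mathbf w)\ge U(\boldsymbol\lambda)+\sum_k\mathbf w_k^H\mathbf M_k(\boldsymbol\lambda,\mathbf q)\mathbf w_k\ge U(\boldsymbol\lambda).
$$

So the limit point is optimal, and equality forces $\mathbf M_k(\boldsymbol\lambda^\star,\mathbf q^\star)\mathbf w_k=0$. If $\mathbf q^\star>0$, then $\boldsymbol\lambda^\star$ solves (6) for $\mathbf q^\star$, and Theorem 1 gives the last assertion. ∎

### C. Dirty-Paper Coding

The proofs assume no relation among the vectors $\mathbf h_{kl}$. If the signal of user $l$ is pre-subtracted for user $k$, set $\mathbf h_{lk}=0$. In (2), this removes user $k$ from the interference seen by the receiver of user $l$. Both theorems therefore hold for dirty-paper coding with a fixed order in each cell. The dual uplink uses successive cancellation in the reverse order within each cell.

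## IV. COMPUTING THE OPTIMAL BEAMFORMERS

The algorithm of [1, Section IV-A], which extends that of [9], iterates $\boldsymbol\lambda\leftarrow\mathbf f(\boldsymbol\lambda)$, where

$$
f_k(\boldsymbol\lambda)=\frac{1}{(1+1/\gamma_k)\,\mathbf h_{kk}^H\mathbf R_k(\boldsymbol\lambda)^{-1}\mathbf h_{kk}}.
$$

It then forms the beamformers as in Theorem 1(c). Convergence is usually deduced from [16], and geometric convergence is known for positive concave maps [18]. Since Theorem 1 supplies the fixed point, a direct argument is short.

**Corollary 1:** *If (1) is feasible, the iteration converges geometrically to $\boldsymbol\lambda^\star$ from every nonnegative starting point.*

*Proof:* By (10), the equation $\mathbf M_k(\boldsymbol\lambda^\star)\hat{\mathbf w}_k=0$ gives $\mathbf f(\boldsymbol\lambda^\star)=\boldsymbol\lambda^\star$. By the Cauchy–Schwarz inequality,

$$
(1+1/\gamma_k)f_k(\boldsymbol\lambda)=\min\{\mathbf v^H\mathbf R_k(\boldsymbol\lambda)\mathbf v:\mathbf h_{kk}^H\mathbf v=1\},
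$$

so $f_k$ is positive, nondecreasing and concave. Put $\rho=1-\min_kf_k(0)/\lambda_k^\star$, which lies in $[0,1)$. Concavity along the ray through $\boldsymbol\lambda^\star$ gives

$$
\begin{aligned}
\mathbf f((1+r)\boldsymbol\lambda^\star)&\le(1+\rho r)\boldsymbol\lambda^\star&&(r\ge0),\\
\mathbf f((1-r)\boldsymbol\lambda^\star)&\ge(1-\rho r)\boldsymbol\lambda^\star&&(0\le r\le1).
\end{aligned}
$$

By monotonicity, each iteration multiplies the error $\max_k|\lambda_k/\lambda_k^\star-1|$ by at most $\rho$. ∎

## V. CONCLUSION

For positive weights and feasible targets, multicell uplink-downlink duality follows from the two forms of the Lagrangian and the monotonicity of interference. A feasible downlink bounds the uplink powers with nonnegative deficits, and a feasible uplink bounds the corresponding downlink powers. In each case a maximal point meets every target exactly. These two points certify each other's optimality, so the absence of a duality gap is obtained directly, without an appeal to convex duality.

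## REFERENCES

[1] H. Dahrouj and W. Yu, "Coordinated beamforming for the multicell multi-antenna wireless system," *IEEE Trans. Wireless Commun.*, vol. 9, no. 5, 2010.

[2] F. Rashid-Farrokhi, K. J. R. Liu, and L. Tassiulas, "Transmit beamforming and power control for cellular wireless systems," *IEEE J. Sel. Areas Commun.*, vol. 16, no. 8, pp. 1437–1450, 1998.

[3] E. Visotsky and U. Madhow, "Optimum beamforming using transmit antenna arrays," in *Proc. IEEE Veh. Technol. Conf.*, 1999, pp. 851–856.

[4] P. Viswanath and D. N. C. Tse, "Sum capacity of the vector Gaussian broadcast channel and uplink-downlink duality," *IEEE Trans. Inf. Theory*, vol. 49, no. 8, 2003.

[5] M. Schubert and H. Boche, "Solution of the multiuser downlink beamforming problem with individual SINR constraints," *IEEE Trans. Veh. Technol.*, vol. 53, no. 1, pp. 18–28, 2004.

[6] B. Song, R. Cruz, and B. Rao, "Network duality for multiuser MIMO beamforming networks and applications," *IEEE Trans. Commun.*, vol. 55, no. 3, pp. 618–630, 2007.

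[7] L. Liu, Y.-F. Liu, P. Patil, and W. Yu, "Uplink-downlink duality between multiple-access and broadcast channels with compressing relays," arXiv:2008.10901.

[8] M. Bengtsson and B. Ottersten, "Optimal and suboptimal transmit beamforming," in *Handbook of Antennas in Wireless Communications*, L. C. Godara, Ed. CRC Press, 2001.

[9] A. Wiesel, Y. C. Eldar, and S. Shamai, "Linear precoding via conic optimization for fixed MIMO receivers," *IEEE Trans. Signal Process.*, vol. 54, no. 1, pp. 161–176, 2006.

[10] W. Yu and T. Lan, "Transmitter optimization for the multi-antenna downlink with per-antenna power constraints," *IEEE Trans. Signal Process.*, vol. 55, no. 6, pp. 2646–2660, 2007.

[11] E. Björnson, M. Bengtsson, and B. Ottersten, "Optimal multiuser transmit beamforming: A difficult problem with a simple solution structure," *IEEE Signal Process. Mag.*, 2014, arXiv:1404.0408.

[12] L. Miretti, R. L. G. Cavalcante, E. Björnson, and S. Stańczak, "UL-DL duality for cell-free massive MIMO with per-AP power and information constraints," arXiv:2301.06520.

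[13] K. Shen and W. Yu, "Lagrangian duality of capacity regions of broadcast and multiple-access channels," arXiv:2612.44370.

[14] R. W. Cottle and A. F. Veinott, Jr., "Polyhedral sets having a least element," *Math. Programming*, vol. 3, pp. 238–249, 1972.

[15] A. Tamir, "Minimality and complementarity properties associated with Z-functions and M-functions," *Math. Programming*, vol. 7, 1974.

[16] R. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, pp. 1341–1347, 1995.

[17] J. M. Danskin, "The theory of max-min, with applications," *SIAM J. Appl. Math.*, vol. 14, no. 4, 1966.

[18] T. Piotrowski and R. L. G. Cavalcante, "The fixed point iteration of positive concave mappings converges geometrically if a fixed point exists: Implications to wireless systems," *IEEE Trans. Signal Process.*, vol. 70, 2022.
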